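# Ties without Independence: A Multi-Armed Bandit Algorithm with Pairwise Regret Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ito (2021) proved that Tsallis-INF has logarithmic regret for i.i.d. losses even when several arms are optimal. We ask whether ties remain harmless when the arms are tied only in their expected totals, as happens for stationary losses that are dependent over time.

We give three results. (i) Ties do harm Tsallis-INF: its regret is $\Omega(\sqrt T)$ on a two-state Markov chain that is arbitrarily close to i.i.d. (ii) There is an algorithm whose regret against the average of any set $U$ of arms is $O(1+\sum_{i\notin U}(\sqrt{N_i\log T}+\log T))$, where $N_i$ is the expected number of pulls of arm $i$. This holds for all $U$ at once and against every adaptive adversary. The same algorithm has logarithmic gap-dependent regret for mixing losses with arbitrary ties and unknown mixing time, a first-order regret bound, and constant regret against the average of all $K$ arms. (iii) Its worst-case regret $O(\sqrt{KT\log T})$ is optimal, including the logarithm, among algorithms with the last property. The regularizer is a sum over pairs of arms, and its weights grow so that the skewed Bregman divergence is nonpositive in every round.

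**Keywords:** multi-armed bandit, multiple optimal arms, dependent losses, best-of-both-worlds, regret to the average

## 1. Introduction

In the multi-armed bandit (MAB) problem, a player draws an arm $i^t\in[K]$ from a distribution $p^t$ in each round $t\in[T]$. The player sees only the entry $\ell^t_{i^t}$ of a loss vector $\ell^t\in[0,1]^K$. For a distribution $u$ on the arms, write

$$R^T(u)=\mathbf E\Big[\sum_{t=1}^T\langle \ell^t,p^t-u\rangle\Big],\qquad R^T=\max_u R^T(u).$$

Let $N_i=\mathbf E\sum_t p^t_i$ and $L_i=\mathbf E\sum_t\ell^t_i$, and let $i^*$ minimize $L_i$. For a nonempty set $U\subseteq[K]$, let $u_U$ be the uniform distribution on $U$.

Best-of-both-worlds algorithms combine $\tilde O(\sqrt{KT})$ regret against an adversary with logarithmic regret for i.i.d. losses. Most analyses assume a unique optimal arm. Ito (2021) removed this assumption for the Tsallis-INF algorithm of Zimmert and Seldin (2021). Suppose that the *self-bounding constraint*

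$$R^T\ge\sum_{i\notin U}\Delta_iN_i-C \tag{1}$$

holds for some $C\ge0$ and $\Delta_i\in(0,1]$. His bound is $O(A_U+\sqrt{CA_U}+D_U+K)$, where

$$A_U=\sum_{i\notin U}\frac{\log T}{\Delta_i},\qquad D_U=\mathbf E\Big[\sum_{t=1}^T\max_{i\in U}\mathbf E^t[\ell^t_i-\ell^t_{i^*}]\Big],$$

and $\mathbf E^t$ conditions on the history before round $t$.

For $D_U$ to vanish with $i^*\in U$, the arms of $U$ must be tied in every round, conditionally on the past. Two Markov arms with equal stationary means usually fail this test, and then $D_U$ grows linearly in $T$. The regret itself is defined through expected totals, so a more natural measure of how far $U$ is from a tie is

$$\bar D_U=\frac1{|U|}\sum_{i\in U}L_i-L_{i^*}\le D_U .$$

*Can $D_U$ be replaced by $\bar D_U$, and does logarithmic regret with ties survive temporal dependence?*

A second result of the same paper suggests what to aim for. Its log-barrier algorithm has regret $O(\sum_{i\ne j}\sqrt{N_i\log T}+K\log T)$ against each arm $j$, so the comparator's own pulls are not charged. We extend this property from single arms to all sets of arms and use it to answer both questions. Table 1 compares the guarantees.

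**Table 1:** Orders of regret. Here $U$ is the set of optimal arms, $\Delta_{\min}$ is the smallest positive gap, and $\tau$ bounds the sum of the mixing coefficients. A dash means that the cited work gives no such guarantee. Additive terms of order at most $K\log T$ are omitted.

| Algorithm | Adversarial | I.i.d. with ties | Mixing with ties |
|---|---|---|---|
| Tsallis-INF (Ito, 2021) | $\sqrt{KT}$ | $A_U$ | $\Omega(\sqrt T)$ (Theorem 2) |
| Log-barrier (Ito, 2021) | $\sqrt{KL_{i^*}\log T}$ | – | – |
| Log-barrier (Jin et al., 2023) | $\sqrt{KT\log T}$ | $A_U+\frac{\lvert U\rvert\log T}{\Delta_{\min}}$ | – |
| Zhang (2026) | $\sqrt{KL_{i^*}}$ | – | – |
| Grünewälder and Khaleghi (2019) | – | $A_U$ | $(1+\tau)A_U$, $\tau$ known |
| **Algorithm 1** | $\sqrt{KL_{i^*}\log T}$ | $A_U$ | $(1+\tau)A_U$, $\tau$ unknown |

### 1.1. Contributions of this work

We assume $2\le K\le T$ throughout. The following quantities are defined for every environment.

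**Definition 1 (Gaps and dependence time)** Let $\mu_i=L_i/T$. The *gap* of arm $i$ is $\Delta_i=\mu_i-\mu_{i^*}$. The *dependence time* is the least $\tau\ge0$ such that, almost surely,

$$\Big\|\sum_{s=t}^T\big(\mathbf E^t[\ell^s]-\mu\big)\Big\|_\infty\le\tau\qquad\text{for all }t\in[T].$$

For i.i.d. losses, $\tau=0$. For losses driven by a stationary Markov chain, $\tau$ is at most twice the mixing time (Section 2). Our first result shows that an arbitrarily small $\tau$ can destroy the guarantee of Tsallis-INF for ties.

**Theorem 2** *Fix $a\in(0,1]$. Let $\ell^t$ be the stationary Markov chain on $\{(1,0),(0,1)\}$ that changes state with probability $(1+a)/2$, so that both arms are optimal and $\tau\le a/2$. Tsallis-INF with importance-weighted estimators, as specified in (Ito, 2021, Eq. (15)), satisfies*

$$R^T\ge c\,a\sqrt T-\log T-1$$

*for an absolute constant $c>0$.*

Our main result involves the *overlap* of two arms and the *movement* of the player:

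$$N_{ij}=\mathbf E\Big[\sum_{t=1}^T\min\{p^t_i,p^t_j\}\max\{\ell^t_i,\ell^t_j\}\Big],\qquad M=\frac12\,\mathbf E\Big[\sum_{t=1}^{T-1}\|p^{t+1}-p^t\|_1\Big].$$

Note that $N_{ij}\le\min\{N_i,N_j\}$.

**Theorem 3** *Algorithm 1 takes only $K$ and $T$ as input. In every environment and for every distribution $u$ on $[K]$, it satisfies*

$$R^T(u)+M\le\sum_{i<j}|u_i-u_j|\Big(46\sqrt{N_{ij}\log T}+256\log T\Big)+123. \tag{2}$$

*In particular, for every nonempty $U\subseteq[K]$,*

$$R^T(u_U)+M\le\sum_{i\notin U}\Big(46\sqrt{N_i\log T}+256\log T\Big)+123. \tag{3}$$

A pair of arms to which the comparator gives equal weights contributes nothing to the sum in (2), whatever their losses are. The movement term on the left is what lets us handle dependence.

**Corollary 4 (Dependent losses with ties)** *In every environment, with $\Delta_i$ and $\tau$ as in Definition 1, Algorithm 1 satisfies*

$$R^T=O\Big((1+\tau)\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}+1\Big).$$

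*More generally, $R^T=O((1+\tau)A_U+\bar D_U+1)$ for every $U$ that contains all arms with zero gap.*

**Corollary 5 (Self-bounding constraint)** *If (1) holds, then Algorithm 1 satisfies*

$$R^T=O\big(A_U+\sqrt{CA_U}+\bar D_U+1\big).$$

For example, consider i.i.d. losses with corruptions of total size $C$ that favor the optimal arms in turn, by equal totals. Then $D_U$ can be of order $C$, whereas $\bar D_U=0$. Corollary 5 improves the dependence on $C$ from linear to square root.

**Corollary 6 (Adversarial regime)** *In every environment, Algorithm 1 satisfies $R^T=O(\sqrt{KT\log T})$ and $R^T=O(\sqrt{KL_{i^*}\log T}+K\log T)$. For every nonempty $U$, it also satisfies*

$$R^T(u_U)=O\Big(\Big(1-\frac{|U|}K\Big)\big(\sqrt{KT\log T}+K\log T\big)+1\Big).$$

The worst-case bound exceeds the minimax rate by a factor of $\sqrt{\log T}$. The case $U=[K]$ of (3) already forces this factor.

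**Theorem 7** *There is an absolute constant $T_0$ such that the following holds for $T\ge\max\{K^2,T_0\}$. Suppose that an algorithm has $R^T(u_{[K]})\le(T/K)^{1/4}$ in every environment. Then there is an adaptive environment in which*

$$R^T\ge\frac{\sqrt{KT\log T}}{1536}\qquad\text{and}\qquad V_1:=\sum_{t<T}\|\ell^{t+1}-\ell^t\|_1\le\frac{2T}K .$$

**Remark 8** For large $K$, Theorem 7 also shows that no algorithm can combine (3) with the path-length bound $O(\sqrt{KV_1\log T}+K\log T)$ of Ito (2021). It does not show that the extra $\sqrt{\log T}$ is needed for the first bound of Corollary 4 alone. We also do not claim that the dependence on $\tau$ in that corollary is optimal.

Algorithm 1 is an instance of follow-the-regularized-leader (FTRL). Its design rests on an identity that splits the stability term of a $K$-armed importance-weighted estimator into $K-1$ two-armed terms. Each of these is positively homogeneous in one pair of probabilities. We give each pair its own homogeneous regularizer and its own weight, so that the whole analysis reduces to an inequality in one dimension.

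### 1.2. Related work

The best-of-both-worlds problem is due to Bubeck and Slivkins (2012). The self-bounding argument comes from Wei and Luo (2018) and Zimmert and Seldin (2021). The closest works on ties are those of Ito (2021) and Jin et al. (2023). The latter covers a wider family of regularizers, and it also measures ties conditionally, round by round. The data-dependent guarantees of Ito et al. (2022) and Zhang (2026) assume a unique optimal arm in the stochastic regime. Our weight update is a pairwise version of the arm-wise update of Ito (2021).

Logarithmic regret against the best fixed arm is known for Markov losses (Tekin and Liu, 2012) and for $\varphi$-mixing losses (Grünewälder and Khaleghi, 2019). These bounds use prior information about mixing, and the algorithms have no adversarial guarantee. Seldin and Slivkins (2014) and Pogodin and Lattimore (2020) obtain polylogarithmic regret for nonstochastic sequences in which one arm leads by a linear margin, a condition that excludes ties.

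With full information, Even-Dar et al. (2008) discovered the trade-off between regret to the best expert and regret to the average. See also Kapralov and Panigrahy (2011) and Sani et al. (2014). Theorem 7 is a bandit counterpart in which the logarithm multiplies $K$. With bandit feedback, Lattimore (2015) shows that favoring a single arm is expensive. Müller et al. (2025) obtain constant regret against a given comparator of full support, and Hu et al. (2026) combine baseline protection with best-of-both-worlds guarantees. Those results protect a comparator that is specified in advance. Ties require (3) for an unknown set $U$, and we know of no earlier bound of this kind.

Several ingredients are borrowed. Regularizers that grow like $|x|\log(|x|/\varepsilon)$ come from comparator-adaptive online learning, as does the use of a growing regularizer to cancel stability terms (Streeter and McMahan, 2012; Jacobsen and Cutkosky, 2022). Zhang et al. (2022) treat movement costs in that setting. Penalties on all pairwise differences are used in statistics to make coefficients coincide (She, 2010).

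## 2. Problem Setting

The history before round $t$ consists of all earlier loss vectors, actions and random draws of the player. The environment draws $\ell^t$ from a law that may depend on this history. Given the history, $i^t\sim p^t$ is independent of $\ell^t$. The player computes $p^t$ from its own past observations and draws. We write $\chi_i$ for the $i$-th unit vector and $\Omega$ for the set of distributions on $[K]$ with positive entries.

Suppose that the losses form a stationary process that does not depend on the player. If the process is $\varphi$-mixing, then $|\mathbf E^t\ell^s_i-\mu_i|\le\varphi(s-t+1)$, so $\tau\le\sum_{k\ge1}\varphi(k)$. If the losses are emitted by a Markov chain, possibly hidden, with total-variation mixing time $t_{\rm mix}$, then $\tau\le\sum_{k\ge1}2^{-\lfloor k/t_{\rm mix}\rfloor}\le2t_{\rm mix}$. Neither bound requires the arms to be independent of each other.

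Under dependence, a player may beat every fixed arm by a linear margin, so (1) need not hold with a small $C$. The next lemma shows that the player can profit from dependence only by moving. Its proof uses the decomposition of Gordin (1969).

**Lemma 9** *With $\Delta_i$ and $\tau$ as in Definition 1, every algorithm satisfies $R^T\ge\sum_i\Delta_iN_i-2\tau M$.*

**Proof** Put $w^t=\sum_{s=t}^T(\mathbf E^t[\ell^s]-\mu)$. Then $w^1=w^{T+1}=0$ and $\mathbf E^t[\ell^t]-\mu=w^t-\mathbf E^t[w^{t+1}]$. Since $p^t$ is determined by the history before round $t$, summation by parts gives

$$R^T-\sum_i\Delta_iN_i=\mathbf E\sum_{t=1}^T\langle\ell^t-\mu,p^t\rangle=\mathbf E\sum_{t=1}^T\langle w^t-w^{t+1},p^t\rangle=\mathbf E\sum_{t=1}^{T-1}\langle w^{t+1},p^{t+1}-p^t\rangle .$$

The last expression is at least $-2\tau M$. ∎

## 3. Follow the Regularized Leader with Nonpositive Skewed Divergence

Let $\psi^1,\psi^2,\dots$ be differentiable convex functions on $\mathbb R^K_{>0}$. Given loss estimates $\hat\ell^t$, FTRL plays

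$$p^t\in\arg\min_{p\in\Omega}F^t(p),\qquad F^t(p)=\sum_{s<t}\langle\hat\ell^s,p\rangle+\psi^t(p). \tag{4}$$

We assume in this section that the minima are attained. The *skewed Bregman divergence* of Ito (2021) is

$$D^{s,t}(q,p)=\psi^s(q)-\psi^t(p)-\langle\nabla\psi^t(p),q-p\rangle .$$

His regret bound contains the sum of the terms $D^{t,t+1}(p^t,p^{t+1})$, and he observes that skewed divergences can be negative. By Lemma 17 of that paper, condition (5) below is equivalent to $D^{t,t+1}(p^t,p^{t+1})\le-\frac12\|p^{t+1}-p^t\|_1$.

**Proposition 10** *Suppose that $\psi^1\ge0$ and that, in every round,*

$$D^{t+1,t}(p^{t+1},p^t)\ge\langle\hat\ell^t,p^t-p^{t+1}\rangle+\tfrac12\|p^{t+1}-p^t\|_1. \tag{5}$$

*Then, for all $n$ and all $u\in\Omega$,*

$$\sum_{t=1}^n\Big(\langle\hat\ell^t,p^t-u\rangle+\tfrac12\|p^{t+1}-p^t\|_1\Big)\le\psi^{n+1}(u).$$

**Proof** The gradient of $F^t$ at $p^t$ is a multiple of $\mathbf 1$. Hence $F^t(q)-F^t(p^t)=D^{t,t}(q,p^t)$ for $q\in\Omega$, and

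$$F^{t+1}(p^{t+1})-F^t(p^t)=\langle\hat\ell^t,p^{t+1}\rangle+D^{t+1,t}(p^{t+1},p^t)\ge\langle\hat\ell^t,p^t\rangle+\tfrac12\|p^{t+1}-p^t\|_1 .$$

Sum over $t\le n$, and use $F^1(p^1)\ge0$ and $F^{n+1}(p^{n+1})\le F^{n+1}(u)$. ∎

Under (5), the regret is small at every comparator where the regularizer is small.

## 4. Tsallis-INF with Dependent Tied Arms

This section proves Theorem 2. Tsallis-INF is (4) with $\psi^t(p)=-2\sqrt t\sum_i\sqrt{p_i}$ and $\hat\ell^t=(\ell^t_{i^t}/p^t_{i^t})\chi_{i^t}$. We use its standard guarantee in the following form. For $K=2$, there is an absolute constant $c_0$ such that

$$\mathbf E\Big[\sum_{t\le n}\ell^t_{i^t}-\min_i\sum_{t\le n}\hat\ell^t_i\Big]\le c_0\sqrt n\qquad\text{for all }n. \tag{6}$$

This follows from Eqs. (12), (76) and (77) of Ito (2021), the first of which holds pathwise for all comparators.

**Proof of Theorem 2** Let $Z^t=\sum_{s<t}(\hat\ell^s_2-\hat\ell^s_1)$. The optimality condition gives $p^t_1=\phi(Z^t/\sqrt t)$, where $\phi:\mathbb R\to(0,1)$ is the inverse of $p\mapsto(1-p)^{-1/2}-p^{-1/2}$. The derivative $\phi'$ is positive and continuous. Writing $p=\phi(x)$, we have

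$$|x|\phi'(x)=\frac{2\,|(1-p)^{-1/2}-p^{-1/2}|}{(1-p)^{-3/2}+p^{-3/2}}\le2 .$$

It follows that $|\phi(Z/\sqrt{t+1})-\phi(Z/\sqrt t)|\le\log(1+1/t)\le1/t$ for every $Z$.

Let $\xi_t=\ell^t_1-\ell^t_2\in\{\pm1\}$, so that $\mathbf E^{t+1}[\xi_{t+1}]=-a\xi_t$. Summing an alternating geometric series gives $\tau\le a/2$. The increment $Z^{t+1}-Z^t$ is either zero or has the sign of $-\xi_t$. Therefore

$$\mathbf E\big[\xi_t(p^t_1-p^{t+1}_1)\big]\ge m_t-\frac1t,\qquad\text{where } m_t=\mathbf E\big|\phi(Z^{t+1}/\sqrt t)-\phi(Z^t/\sqrt t)\big| .$$

The regret in round $t$ is $r_t=\mathbf E[\xi_t(p^t_1-\frac12)]$, and

$$r_{t+1}=-a\,\mathbf E\big[\xi_t(p^{t+1}_1-\tfrac12)\big]\ge-ar_t+a(m_t-1/t).$$

Sum over $t\le n$. Since $r_1=0$ and $r_{n+1}\le\frac12$, we get $(1+a)R^n\ge a\sum_{t\le n}(m_t-1/t)-\frac12$. Hence

$$R^n\ge\frac a2\sum_{t\le n}m_t-\log n-1. \tag{7}$$

It remains to bound $m_t$ from below. The left side of (6) equals $R^n+\frac12\mathbf E|Z^{n+1}|$, and (7) gives $R^n\ge-\log n-1$. So there is an absolute constant $B$ with $\mathbf E|Z^t|\le\frac B2\sqrt t$ for all $t$.

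By Markov's inequality, $|Z^t|\le B\sqrt t$ with probability at least $1/2$. On this event, the arm whose loss is $1$ is pulled with probability at least $\phi(-B)$, and such a pull changes $Z^t$ by at least $1$. Thus

$$m_t\ge\frac{\phi(-B)}{2\sqrt t}\min_{|x|\le B+1}\phi'(x).$$

Substituting this into (7) proves the theorem. ∎

## 5. MAB Algorithm based on FTRL with a Pairwise Regularizer

### 5.1. Algorithm description

Set $\varepsilon=T^{-2}$ and $\Lambda=\log(1/\varepsilon)=2\log T\ge1$. For $x\in(-1,1)$ and $a,b>0$, define

$$z(x)=\sqrt{x^2+\varepsilon^2},\qquad g(x)=z(x)\log\frac{z(x)}{\varepsilon^2}-\log(1-x^2),\qquad\rho(a,b)=(a+b)\,g\Big(\frac{a-b}{a+b}\Big).$$

The function $g$ is even. It is almost zero at the origin and sharply curved there, which holds two probabilities together until there is strong evidence for separating them. Its second term is the two-armed log-barrier. The regularizer is

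$$\psi^t(p)=\sum_{i<j}\gamma^t_{ij}\,\rho(p_i,p_j), \tag{8}$$

with one weight $\gamma^t_{ij}=\gamma^t_{ji}$ for each unordered pair.

After observing its loss, the player rounds it to a bit $b^t\sim\mathrm{Bernoulli}(\ell^t_{i^t})$, as in Agrawal and Goyal (2012). It then sets

$$\hat\ell^t=\frac{b^t}{p^t_{i^t}}\chi_{i^t},\qquad\gamma^{t+1}_{ij}=\gamma^t_{ij}+\frac{32\,\nu^t_{ij}}{\Lambda\gamma^t_{ij}},\qquad\nu^t_{ij}=b^t\,\frac{\mathbf 1[i^t=i](p^t_j)^2+\mathbf 1[i^t=j](p^t_i)^2}{(p^t_i+p^t_j)^2}. \tag{9}$$

The estimator is unbiased. Only pairs that contain the pulled arm are updated.

**Algorithm 1** FTRL with a pairwise regularizer

**Require:** $K$ and $T$.

1. Set $\gamma^1_{ij}=32$ for all pairs.
2. For $t=1,\dots,T$:
   - Compute $p^t$ from (4) and (8).
   - Draw $i^t\sim p^t$, observe $\ell^t_{i^t}$, and draw $b^t\sim\mathrm{Bernoulli}(\ell^t_{i^t})$.
   - Compute $\hat\ell^t$ and $\gamma^{t+1}$ from (9).

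Each round solves a convex program with $K$ variables and $O(K^2)$ terms.

### 5.2. Regret analysis

We write $D_g$ and $D_\rho$ for the ordinary Bregman divergences of $g$ and $\rho$. The following two scalar lemmas are proved in the appendix.

**Lemma 11** *The function $g$ is smooth and strictly convex, and $g(x)\ge\Lambda z(x)$. If $|x|\le1-\varepsilon$, then $g(x)\le4\Lambda(|x|+\varepsilon)$.*

**Lemma 12** *For all $x,x_0\in(-1,1)$ and $\theta\in[0,1/8]$,*

$$\theta\,\frac{|x-x_0|}{1-x_0^2}\le D_g(x,x_0)+\frac{2\theta^2}\Lambda g(x).$$

The function $\rho$ is the perspective of $g$ composed with a linear map, so it is convex. Let $x=\frac{a-b}{a+b}$ and $x_0=\frac{a_0-b_0}{a_0+b_0}$. The tangent plane of $\rho$ at $(a_0,b_0)$ takes the value $(a+b)\big(g(x_0)+g'(x_0)(x-x_0)\big)$ at $(a,b)$. Hence

$$D_\rho\big((a,b),(a_0,b_0)\big)=(a+b)\,D_g(x,x_0). \tag{10}$$

Two distinct points of $\Omega$ differ in the ratio of some pair of coordinates, so (10) shows that $\psi^t$ is strictly convex on $\Omega$. If $p_i$ and $p_j$ are the largest and smallest coordinates of $p$, then $\rho(p_i,p_j)\ge\frac1K\log\frac1{4Kp_j}$. Thus $\psi^t$ diverges at the boundary, and $p^t$ exists and is unique.

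The next lemma is the central step.

**Lemma 13** *Algorithm 1 satisfies (5) in every round.*

**Proof** If $b^t=0$, then $\psi^{t+1}=\psi^t$ and $p^{t+1}=p^t$, so both sides vanish. Suppose that $b^t=1$, and write $p=p^t$, $q=p^{t+1}$ and $I=i^t$. Define

$$e_j=q_j-\frac{p_j}{p_I}q_I\qquad(j\in[K]).$$

Then $e_I=0$. Since $p$ and $q$ both sum to one,

$$\langle\hat\ell^t,p-q\rangle=1-\frac{q_I}{p_I}=\sum_je_j,\qquad q_j-p_j=e_j-p_j\sum_ke_k. \tag{11}$$

The second identity gives $\|q-p\|_1\le2\sum_j|e_j|$. So the right side of (5) is at most $2\sum_{j\ne I}|e_j|$.

The left side of (5) equals

$$\sum_{i<j}\Big[\gamma^t_{ij}D_\rho\big((q_i,q_j),(p_i,p_j)\big)+(\gamma^{t+1}_{ij}-\gamma^t_{ij})\,\rho(q_i,q_j)\Big],$$

and every summand is nonnegative. It suffices to show that the summand of the pair $\{I,j\}$ is at least $2|e_j|$. Put

$$s=q_j+q_I,\qquad x=\frac{q_j-q_I}s,\qquad x_0=\frac{p_j-p_I}{p_j+p_I},\qquad y=\frac{1+x_0}2,\qquad\gamma=\gamma^t_{Ij}.$$

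Then $\nu^t_{Ij}=y^2$ and

$$e_j=\frac s2\Big(1+x-\frac{1+x_0}{1-x_0}(1-x)\Big)=s\,\frac{x-x_0}{1-x_0}=2ys\,\frac{x-x_0}{1-x_0^2}.$$

Take $\theta=4y/\gamma$, which is at most $1/8$ because $\gamma\ge32$. Multiplying the inequality of Lemma 12 by $\gamma s$ gives

$$2|e_j|\le\gamma sD_g(x,x_0)+\frac{32y^2}{\Lambda\gamma}\,s\,g(x).$$

By (9) and (10), the right side is exactly the summand of the pair $\{I,j\}$. ∎

**Proof of Theorem 3** We first bound the weights. Since $\nu^t_{ij}\le1$, $\gamma^t_{ij}\ge32$ and $\Lambda\ge1$, squaring the update in (9) gives $(\gamma^{t+1}_{ij})^2\le(\gamma^t_{ij})^2+65\nu^t_{ij}/\Lambda$. Hence

$$\gamma^{T+1}_{ij}\le32+\sqrt{\frac{65}\Lambda\sum_{t=1}^T\nu^t_{ij}} . \tag{12}$$

Given the history and $\ell^t$, the mean of $\nu^t_{ij}$ is

$$\frac{p^t_ip^t_j}{p^t_i+p^t_j}\cdot\frac{p^t_j\ell^t_i+p^t_i\ell^t_j}{p^t_i+p^t_j}\le\min\{p^t_i,p^t_j\}\max\{\ell^t_i,\ell^t_j\}.$$

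By Jensen's inequality, $\mathbf E[\gamma^{T+1}_{ij}]\le32+\sqrt{65N_{ij}/\Lambda}$.

Now fix $u$ and let $\tilde u=(1-\frac1T)u+\frac1{KT}\mathbf 1\in\Omega$, so that $R^T(u)\le R^T(\tilde u)+1$. Proposition 10, Lemma 13 and unbiasedness give

$$R^T(u)+M\le1+\mathbf E[\psi^{T+1}(\tilde u)].$$

Every entry of $\tilde u$ is at least $\varepsilon$, so $|\tilde u_i-\tilde u_j|/(\tilde u_i+\tilde u_j)\le1-\varepsilon$. By Lemma 11,

$$\rho(\tilde u_i,\tilde u_j)\le4\Lambda|u_i-u_j|+4\Lambda\varepsilon(\tilde u_i+\tilde u_j).$$

The first terms contribute at most $\sum_{i<j}|u_i-u_j|\,(4\sqrt{65\Lambda N_{ij}}+128\Lambda)$ to $\mathbf E[\psi^{T+1}(\tilde u)]$. Since $4\sqrt{130}<46$, this is at most the sum in (2).

For the second terms, use (12), the bound $\sum_{i<j}(\tilde u_i+\tilde u_j)=K-1\le T$, and $\Lambda/T\le2/e$. Their contribution is at most $128\Lambda/T+4\sqrt{65\Lambda/T}\le122$. This proves (2).

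For $u=u_U$, only pairs with $i\in U$ and $j\notin U$ contribute, each with $|u_i-u_j|=1/|U|$. Using $N_{ij}\le N_j$ gives (3). ∎

**Proof of Corollaries 4 and 5** Let $X=\sum_{i\notin U}\Delta_iN_i$. We treat both corollaries by assuming that

$$R^T\ge X-C-2\kappa M.$$

For Corollary 4, this holds with $C=0$ and $\kappa=\tau$ by Lemma 9. For Corollary 5, it is (1), with $\kappa=0$.

Put $Y=R^T(u_U)=R^T-\bar D_U$. We may assume that $Y>0$. By (3), the Cauchy–Schwarz inequality and $\Delta_i\le1$,

$$Y+M\le46\sqrt{A_UX}+256A_U+123 .$$

Our assumption gives $X\le Y+(C+\bar D_U)+2\kappa M$. Splitting the square root and applying the AM–GM inequality twice, we obtain

$$46\sqrt{A_UX}\le\Big(\frac Y2+1058A_U\Big)+46\sqrt{(C+\bar D_U)A_U}+\big(M+1058\kappa A_U\big).$$

The movement cancels, which leaves

$$R^T\le\bar D_U+(2628+2116\kappa)A_U+92\sqrt{(C+\bar D_U)A_U}+246 .$$

Both corollaries follow, since $2\sqrt{\bar D_UA_U}\le\bar D_U+A_U$, and since $\bar D_U=0$ when $U$ is the set of arms with zero gap. ∎

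**Proof of Corollary 6** We have $\sum_{j\ne i^*}N_{i^*j}\le\mathbf E\sum_t\sum_jp^t_j(\ell^t_j+\ell^t_{i^*})=R^T+2L_{i^*}$. So (2) with $u=\chi_{i^*}$ and the Cauchy–Schwarz inequality give

$$R^T\le46\sqrt{K(R^T+2L_{i^*})\log T}+256K\log T+123.$$

Solving for $R^T$ proves the first-order bound. The worst-case bound follows from $L_{i^*}\le T$, $R^T\le T$ and $\min\{T,K\log T\}\le\sqrt{KT\log T}$.

For the last bound, let $k=|U|$. Summing $\min\{p_i,p_j\}\le\frac kKp_i+\frac{K-k}Kp_j$ over $i\in U$ and $j\notin U$ shows that the overlaps of these $k(K-k)$ pairs add up to at most $Tk(K-k)/K$. Hence $\frac1k\sum_{i\in U,\,j\notin U}\sqrt{N_{ij}}\le(K-k)\sqrt{T/K}$. Substituting this into (2) completes the proof. ∎

### 5.3. Extension to unknown time horizons

The doubling trick on $\log T$ from (Ito, 2021, Section 5.3) applies here. Restart Algorithm 1 on consecutive segments of lengths $T_k=K^{2^k}$, for $k\ge0$. The proof of Theorem 3 is valid for every prefix of a segment.

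By round $T\ge K$, at most $2+\log_2\log_2T$ segments have begun, and their values of $\log T_k$ sum to at most $4\log T$. Each restart adds at most $1$ to $M$. By the Cauchy–Schwarz inequality, (2) holds for all $T\ge K$ with its three constants replaced by $92$, $1024$ and $124(2+\log_2\log_2T)$.

## 6. Lower Bound

This section proves Theorem 7. As in the full-information trade-off, small regret against the average makes the player's gain almost nonnegative, and a change of measure then limits its mean. To obtain the factor $K$, we redraw a loss only after its arm has been pulled. This device is taken from Bubeck et al. (2019).

**Proof of Theorem 7** Let $n=\lceil3T/(2K)\rceil$. Since $T\ge K^2$, we have $\frac32\sqrt T\le n\le2T/K$.

For $X\in\{0,1\}^n$, define an environment as follows. Arms $2,\dots,K$ always have loss $1/2$. Arm $1$ has loss $X_{k+1}$ if it has so far been pulled $k<n$ times, and loss $1/2$ after its $n$-th pull. Each such environment has $V_1\le n\le2T/K$. Write $R_X(u)$ for the regret in this environment.

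Let $\sigma$ be the round of the $n$-th pull of arm $1$, or $T$ if there is no such round. Let $N\le n$ be the number of its pulls up to round $\sigma$. Under $\mathbf P_\delta$, the entries of $X$ are independent with mean $1/2-\delta$. In each round $t\le\sigma$, the current entry has not been observed, so it has mean $1/2-\delta$ given the player's observations and current action. Therefore

$$\mathbf E_\delta[R_X(u_{[K]})]=-\delta\,\mathbf E_\delta[N-\sigma/K],\qquad\mathbf E_\delta[R_X(\chi_1)]=\delta\,\mathbf E_\delta[\sigma-N]. \tag{13}$$

Put $W(X)=n^{1/4}-R_X(u_{[K]})$. By hypothesis $0\le W\le2T\le n^2$, and by (13), $\mathbf E_0W=n^{1/4}$. Choose $\delta=\frac1{32}\sqrt{(\log n)/n}$, and let $\mathcal L$ be the likelihood ratio of $X$ under $\mathbf P_\delta$ relative to $\mathbf P_0$. Then

$$\mathbf E_0[\mathcal L^{32}]=\Big(\frac{(1+2\delta)^{32}+(1-2\delta)^{32}}2\Big)^n\le\cosh(64\delta)^n\le e^{2048\delta^2n}=n^2 .$$

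By (13) and Hölder's inequality,

$$\delta\,\mathbf E_\delta[N-\sigma/K]\le\mathbf E_0[\mathcal LW]\le\big(\mathbf E_0\mathcal L^{32}\big)^{1/32}(\max W)^{1/32}(\mathbf E_0W)^{31/32}\le n^{3/8}. \tag{14}$$

Suppose that $\mathbf P_\delta(N<n)\le1/6$. Since $\sigma/K\le T/K\le2n/3$, the left side of (14) is then at least $\delta n/6=\sqrt{n\log n}/192$. This contradicts (14) when $T\ge T_0$ and $T_0$ is large enough.

Hence $\mathbf P_\delta(N<n)>1/6$. On this event, $\sigma=T$ and $N<3T/4$, while $\sigma\ge N$ always holds. The second identity in (13) now gives

$$\mathbf E_\delta[R_X(\chi_1)]\ge\frac{\delta T}{24}\ge\frac{\sqrt{KT\log T}}{1536},$$

where we used $\log n\ge\frac12\log T$ and $n\le2T/K$. Some $X$ attains this bound. ∎

## 7. Conclusion

The guarantee of Tsallis-INF for multiple optimal arms can fail once the arms are tied only on average. A regularizer built from pairs of arms removes this restriction. It competes with the average of every set of arms, pays only for arms outside that set, and gives logarithmic regret for mixing losses with ties. Its worst-case overhead of $\sqrt{\log T}$ is unavoidable for such a guarantee over all sets.

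Two questions remain open. One is whether the dependence time can enter Corollary 4 additively instead of multiplying $\log T$. The other is whether the lower bound of order $\sqrt{KT\log T}$ holds against oblivious adversaries.

## Appendix A. Proof of Lemma 11

Write

$$g(x)=g_1(x)-\log(1-x)-\log(1+x),\qquad g_1=z\log(z/\varepsilon^2).$$

We have $z'=x/z$, $z''=\varepsilon^2/z^3$ and $z\ge\varepsilon$. Therefore

$$g_1''(x)=\frac{x^2}{z^3}+\Big(1+\log\frac z{\varepsilon^2}\Big)\frac{\varepsilon^2}{z^3}\ge\frac1{z(x)}. \tag{15}$$

So all three summands of $g$ are smooth and strictly convex. The lower bound follows from $\log(z/\varepsilon^2)\ge\Lambda$ and $-\log(1-x^2)\ge0$.

For the upper bound, $z\le|x|+\varepsilon$ and $\log(z/\varepsilon^2)\le2\Lambda+1\le3\Lambda$. Comparing power series gives $-\log(1-x^2)\le-|x|\log(1-|x|)$, which is at most $\Lambda|x|$ when $|x|\le1-\varepsilon$. Adding the two estimates proves the claim. ∎

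## Appendix B. Proof of Lemma 12

Let $d=|x-x_0|$, $v=d/(1-x_0^2)\ge d$ and $z=z(x)$. We first show that

$$D_g(x,x_0)\ge\frac{v^2}{4(z+v)}. \tag{16}$$

The divergence $D_g$ is at least the divergence of any one of the three convex summands in Appendix A.

*Case 1: $|x_0|\le1/2$.* Here $\frac34v\le d\le v$. The function $z(\cdot)$ is $1$-Lipschitz, so (15) gives $g_1''\ge1/(z+d)$ between $x_0$ and $x$. Hence

$$D_g(x,x_0)\ge\frac{d^2}{2(z+d)}\ge\frac9{32}\cdot\frac{v^2}{z+v}.$$

*Case 2: $|x_0|>1/2$.* Since $g$ is even, we may assume that $x_0>1/2$. Put $r=(x_0-x)/(1-x_0)>-1$. The divergence of $-\log(1-x)$ is

$$r-\log(1+r)=\int_0^r\frac{w}{1+w}\,dw\ge\frac{r^2}{2(1+|r|)}.$$

We have $|r|=(1+x_0)v\in[\frac32v,2v]$ and $z+v\ge|x|+d\ge x_0>\frac12$. Thus $1+|r|\le4(z+v)$, and again $D_g(x,x_0)\ge\frac9{32}\cdot\frac{v^2}{z+v}$. This proves (16).

If $v\ge z$, then (16) gives $D_g(x,x_0)\ge v/8\ge\theta v$. If $v<z$, it gives

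$$\theta v-D_g(x,x_0)\le\theta v-\frac{v^2}{8z}\le2\theta^2z.$$

In both cases $\theta v\le D_g(x,x_0)+2\theta^2z$. Finally, $z\le g(x)/\Lambda$ by Lemma 11. ∎
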